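# Sharp Bias and Critical Error Exponent for the Langevin Corrector of Score-Based Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two-stage sampler of Pedrotti, Maas and Mondelli initializes the reverse process of a diffusion model with an inexact Langevin dynamics. Its guarantee involves an exponential moment $\log\mathbb E\exp(\beta|\xi|^2)$ of the score error $\xi$, whereas training controls only $b=\mathbb E|\xi|^2$. We ask what the stronger loss is needed for. Assuming only that it is bounded, we determine the worst-case KL bias as $b\to0$, over all dimensions and all targets with log-Sobolev constant at least $\kappa$. The bias is $(1+o(1))b/(2\kappa)$ if $2\kappa\beta>1$, of order $b\log(1/b)/(\log\log(1/b))^2$ if $2\kappa\beta=1$, and infinite otherwise. We also settle the question for Rényi divergences of every order above one. Finally, we show that the log-Sobolev constant of every target is exactly the threshold for robust sampling from its tensor powers.

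## 1 Introduction

A score-based generative model adds noise to the data, learns the score of the noisy laws, and runs the noising process backwards. Pedrotti, Maas and Mondelli [PMM] stop the forward process at a fixed time $T_1$, at which the noisy law $p_{T_1}$ satisfies a log-Sobolev inequality with constant $\kappa=1-\delta$. They sample $p_{T_1}$ by Langevin dynamics with the learned score, and start the reverse process from this sample.

The error of this corrector stage is bounded in terms of
$$\epsilon_\beta=\log\mathbb E\exp(\beta|\xi|^2),$$
with $\beta=1/\kappa$ in continuous time and $\beta=9/\kappa$ in discrete time. To return to the training loss $b$, the authors truncate the estimator and obtain $\epsilon_\beta\le(34\beta b)^{1/(1+36\beta\delta^2)}$ for small $b$. The stronger loss thus does two jobs: it excludes distant regions that capture the dynamics, and it measures the accuracy of the score. This suggests separating them. *If $\epsilon_\beta$ is merely bounded, how large can the bias be in terms of $b$, and how does the answer depend on $\beta$?*

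**Main contribution.** Theorem 4.1 answers this question for every $\beta$. Above $\beta=1/(2\kappa)$, the worst error is asymptotically no more harmful than a constant error for a Gaussian target, and no algorithm has a smaller worst-case bias. At $\beta=1/(2\kappa)$, the dynamics is still stable, but the bias acquires the factor $\log(1/b)/(\log\log(1/b))^2$. The proof rests on an endpoint exponential integrability estimate that holds under any log-Sobolev inequality (Proposition 4.5).

Theorem 4.2 gives explicit finite-time bounds, including at the critical exponent. Theorem 4.3 is a converse for every target: below the critical exponent, an exponentially small loss can stall the dynamics on a tensor power for an exponentially long time. For the two-stage sampler, we replace the stronger loss by $b$ itself (Corollary 4.4).

**Paper organization.** Sections 2 and 3 cover earlier work and definitions. Section 4 states the continuous-time results and explains the arguments. Section 5 treats the discretized dynamics, and Section 6 concludes. The appendices contain the proofs.

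## 2 Related work

An $L^2$-accurate score suffices for Langevin sampling from a warm start, provided the dynamics is not run for too long [LLT]. Wibisono and Yang [WY] introduced the exponential loss to obtain bounds that hold for all times; this is the analysis used in [PMM]. Cao, Chen, Sridharan and Wu [CCSW] show that $L^p$ accuracy does not suffice for Langevin dynamics in high dimension. Gu, Tian, Yang and Zhu [GTYZ] study which error assumptions permit sampling at all, with lower bounds built from two distant Gaussians.

The number $1/(2\kappa)$ is itself known. For gradient errors it appears in the exponential integrability theorems of [AMS, BG]. For general errors, Wang [Wan] proved that an invariant law exists if $\epsilon_\beta<\infty$ for some $\beta>1/(2\kappa)$, and estimated its density in terms of $\epsilon_\beta$. Gaussian examples show that the constant cannot be lowered, and we claim no novelty for our one-dimensional examples below the threshold. At the endpoint, an observation of Talagrand and its refinement by Ivanisvili and Russell [IR] cover gradient errors for the Gaussian measure. To our knowledge, the sharp dependence on $b$, the endpoint for general targets and errors, and the converse for every target are new.

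We borrow several tools. Lemma A.1(i) is the classical semiboundedness form of the log-Sobolev inequality [Gro]. Testing an elliptic equation on the level sets of its solution is standard in symmetrization [Tal]. Our partition of unity is an IMS localization [CFKS]. The weight in the proof of Theorem 4.2(ii) is related to the hyperbolic cosine gauge used by Kinzebulatov [Kin] for critical singular drifts. Recovering a functional inequality from tensor powers follows an idea of Gozlan [Goz].

## 3 Preliminaries

A probability measure $\mu$ on $\mathbb R^d$ satisfies $\mathrm{LSI}(\kappa)$ if, for all probability measures $\nu$,
$$D_{\rm KL}(\nu\|\mu)\le\frac{\mathcal I_\mu(\nu)}{2\kappa},\qquad \mathcal I_\mu(\nu)=\int\Big|\nabla\log\frac{d\nu}{d\mu}\Big|^2d\nu .$$
Let $C_{\rm LS}(\mu)$ be the largest such $\kappa$, or $0$ if there is none. The inequality passes to tensor powers and implies the Poincaré inequality $\kappa\operatorname{Var}_\mu(g)\le\int|\nabla g|^2d\mu$.

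Given an estimator $s$ of $\nabla\log\mu$, the inexact Langevin dynamics is
$$dZ_t=s(Z_t)\,dt+\sqrt2\,dB_t,\qquad \nu_t=\operatorname{law}(Z_t).\tag{3.1}$$
We write $\xi=s-\nabla\log\mu$ and $\epsilon_\beta=\log\int e^{\beta|\xi|^2}d\mu$. The letter $b$ denotes an upper bound for $\int|\xi|^2d\mu$. The error $\xi$ need not be a gradient.

In [PMM], the target is $\mu=p_{T_1}$, where $p_t$ is the Ornstein–Uhlenbeck evolution of the law $p$ of the data $X$. The algorithm runs (3.1) from the standard Gaussian for a time $T_2$. It then follows $\dot Y_t=Y_t+s_\theta(T_1-t,Y_t)$ until time $T_1-\tau$, and its output law is $p_\theta$. We write $b(t)$ for the $L^2$ loss of $s_\theta(t,\cdot)$ and $L_s(t)$ for its one-sided Lipschitz constant, and set $I_\tau(t)=\exp\int_\tau^t(1+L_s(r))\,dr$. The truncated estimator $\tilde s_\theta(x)$ projects the $i$-th coordinate of $s_\theta(T_1,x)$ onto the interval with center $-x_i$ and radius $\delta(1+|x|)/(2d)$.

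**Notation.** We identify measures with their densities and write $\gamma$ for the standard Gaussian. The norm $\|X\|_{\rm SG}$ is the infimum of all $r>0$ with $\mathbb Ee^{|X|^2/r^2}\le2$. The Rényi divergence is $D_q(\nu\|\mu)=\frac1{q-1}\log\int(d\nu/d\mu)^qd\mu$, with $D_1=D_{\rm KL}$. Integrals with no measure indicated are taken against $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$.

## 4 Sharp bias in continuous time

**Assumptions.**

- **(A1)** $\mu$ has a positive $C^1$ density. The fields $\nabla\log\mu$ and $s$ are locally Lipschitz and grow at most linearly.
- **(A2)** $\mu$ satisfies $\mathrm{LSI}(\kappa)$.

No constant from (A1) enters the bounds of this section. Under (A1), the dynamics has at most one invariant probability measure $\hat\mu$. If it exists, $\nu_t\to\hat\mu$ in total variation from every initial law [BKRS, Kha].

**Worst-case bias.** Fix $\kappa,\beta,M>0$ and $q\ge1$. Let $\mathsf B_q(b)$ be the supremum of $D_q(\hat\mu\|\mu)$ over all dimensions and all pairs $(\mu,s)$ satisfying (A1)–(A2) with
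$$\int|\xi|^2d\mu\le b,\qquad\epsilon_\beta\le M.$$
A pair with no invariant probability measure contributes $+\infty$.

**Theorem 4.1.** *As $b\to0$,*
$$\mathsf B_1(b)=\begin{cases}(1+o(1))\,\dfrac{b}{2\kappa}&\text{if }2\kappa\beta>1,\\[2mm] \Theta\!\left(\dfrac b\kappa\cdot\dfrac{\log(1/b)}{(\log\log(1/b))^2}\right)&\text{if }2\kappa\beta=1,\\[2mm] +\infty&\text{if }2\kappa\beta<1,\end{cases}$$
*with absolute constants in $\Theta$. For $q>1$, we have $\mathsf B_q(b)=(1+o(1))\,qb/(2\kappa)$ if $2\kappa\beta\ge q^2$, and $\mathsf B_q(b)=+\infty$ otherwise.*

Thus $\beta$ selects the regime and $b$ sets the size of the bias. The bound $M$ affects only how small $b$ must be.

The first and third regimes are also optimal among all algorithms that see only $s$. Take $\kappa=1$. The estimator $s(x)=-x$ has loss $b$ for both targets $N(\pm\sqrt b,1)$. For any output law $\rho$, the average of its two KL divergences from these targets is $D_{\rm KL}(\rho\|\gamma)+b/2\ge b/2$. Below the threshold, one estimator can have vanishing losses for two nearly singular targets (Remark C.1).

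**Finite time.** The next bounds are non-asymptotic.

**Theorem 4.2.** *Assume (A1)–(A2), and let $H_0=D_{\rm KL}(\nu_0\|\mu)<\infty$.*

*(i) If $\vartheta:=\sqrt{(2+\epsilon_\beta)/(4\kappa\beta)}<1$, then for all $t\ge0$,*
$$D_{\rm KL}(\nu_t\|\mu)\le e^{-(1-\vartheta)\kappa t}H_0+\frac{b}{2\kappa(1-\vartheta)^2}.$$

*(ii) If $2\kappa\beta\ge1$ and $\epsilon_\beta\le1/5$, then for all $t>0$,*
$$\mathrm{TV}(\nu_t,\mu)\le6\sqrt{\frac{H_0}{\kappa t}}+24\sqrt{\frac b\kappa}.$$

The time needed is logarithmic in $H_0$ in (i) and linear in (ii). At the critical exponent this slowdown is real: a time of order $H_0/(\kappa\log^2H_0)$ can be necessary (Remark C.2).

The lower bounds in Theorem 4.1 use Gaussian targets. One might hope that other targets tolerate a smaller exponent than their log-Sobolev constant suggests. For tensor powers, none does.

**Theorem 4.3.** *Let $\mu$ be as in (A1), and let $\beta>0$ satisfy $2\beta C_{\rm LS}(\mu)<1$. There are $c,C>0$ and a law $\nu$ with $\log(d\nu/d\mu)$ bounded such that the following holds for all large $n$. The target $\mu^{\otimes n}$ has a score estimator with $C$-Lipschitz error and $\epsilon_\beta\le e^{-cn}$ for which (3.1), started from $\nu^{\otimes n}$, satisfies*
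$$\mathrm{TV}(\nu_t,\mu^{\otimes n})\ge1-e^{-cn}\qquad\text{for all }t\le e^{cn}.$$

Together with Theorem 4.2(ii), this characterizes the log-Sobolev constant. Vanishing $\epsilon_\beta$ guarantees that (3.1) samples $\mu^{\otimes n}$ in polynomial time, from every start with $H_0=O(n)$, **if and only if** $2\beta C_{\rm LS}(\mu)\ge1$.

**The two-stage algorithm.** Truncation keeps $\epsilon_\beta$ bounded however poor the original estimator is, and Theorem 4.2(i) needs nothing more.

**Corollary 4.4.** *Let $\|X\|_{\rm SG}<\infty$, let $s_\theta$ be Lipschitz, and take $0<\delta\le1/8$, $T_1\ge\log(16d(\|X\|_{\rm SG}+1)/\delta)$ and $0<\tau<T_1$. If the corrector uses $\tilde s_\theta$, then for all $T_2\ge0$,*
$$W_2(p,p_\theta)\le W_2(p,p_\tau)+\int_\tau^{T_1}I_\tau(t)\sqrt{b(t)}\,dt+I_\tau(T_1)\sqrt{\frac{2}{1-\delta}\Big(\delta e^{-T_2/3}+3b(T_1)\Big)}.$$

### 4.1 Proof ideas

**Level sets.** Let $\kappa=1$ and $u=\log(d\hat\mu/d\mu)$. For a gradient error, $\nabla u=\xi$. In general, stationarity still implies that $|\nabla u|^2\le|\xi|^2$ on average over every set $\{u\in A\}$. This is enough for the following estimate.

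**Proposition 4.5.** *Fix $M>0$ and $0<a\le1$. Let $\mu$ be as in (A1) and satisfy $\mathrm{LSI}(1)$. Let $U\in H^1(\mu)$ satisfy $\mu(U>0)\le1/2$. Let $Q\ge0$ satisfy $\int Q\le b$, $\int e^{Q/2}\le e^M$ and*
$$\int_{\{U\in A\}}|\nabla U|^2\le\int_{\{U\in A\}}Q\qquad\text{for all Borel }A\subset\mathbb R.\tag{4.1}$$
*Put $\ell=\log(1/b)$ and $\lambda=\log\ell$. If $0<b\le b_0(a,M)$, then*
$$\int_{\{U>3a\}}e^U\Big(1+\frac U\ell\Big)^{\lambda/64}\le C_a\,\frac b\lambda,$$
*where $C_a$ depends only on $a$.*

The tail therefore has mass $o(b)$, and a Taylor expansion on its complement gives the constant $1/2$. In the critical case, the tail has mass $O(b/\lambda)$ and lies at height $U=O(\ell/\lambda)$. The product $b\ell/\lambda^2$ is the rate in Theorem 4.1.

**The endpoint.** At the critical exponent, the error can consume all the entropy dissipation. To recover some, we divide the range of $U$ into windows of width about $\sqrt{\ell+U}$. These windows share the bounded integral $\int e^{Q/2}$, so all but $O(\ell^{1/4})$ of them receive at most $\ell^{-1/4}$. On each such window, the log-Sobolev inequality gains a term of order $\lambda$. A slowly decreasing weight handles the remaining windows.

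**Remark 4.6.** Let $V\in H^1(\mu)$ with $\int e^{|\nabla V|^2/2}<\infty$. Apply Proposition 4.5 to $U=(V-r)_+$ and $Q=|\nabla U|^2$, with $r$ large. It gives $\int e^V(1+V_+)^k<\infty$ for every $k$. Hence the exponential integrability theorem of [BG] holds, qualitatively, at its endpoint.

## 5 Convergence of the discretized scheme

Consider $Z_{k+1}=Z_k+hs(Z_k)+\sqrt{2h}\,B_k$ with independent standard Gaussians $B_k$, and let $\sigma_k=\operatorname{law}(Z_k)$.

**Theorem 5.1.** *Assume (A1)–(A2) and $\vartheta<1$, with $\vartheta$ as in Theorem 4.2. Suppose that $s$ and $\nabla\log\mu$ are $L$-Lipschitz and that $h\le(1-\vartheta)/(8L)$. Then*
$$D_{\rm KL}(\sigma_N\|\mu)\le e^{-(1-\vartheta)\kappa hN/2}D_{\rm KL}(\sigma_0\|\mu)+\frac{7b+64L^2dh}{\kappa(1-\vartheta)^2}.$$

### 5.1 Comparison with previous results

In the form used in [PMM], the bounds of [WY] have a bias term of order $\epsilon_{1/\kappa}$ in continuous time and $\epsilon_{9/\kappa}$ in discrete time. Theorems 4.2(i) and 5.1 allow every exponent above $1/(2\kappa)$, and replace that term by a multiple of $b$.

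The stronger loss only has to stay below $4\kappa\beta-2$. Any fixed bound $M$ also suffices when $b$ is small. Indeed, for $1/(2\kappa)<\beta'<\beta$ and all $r>0$, splitting at $|\xi|^2=r$ gives
$$e^{\epsilon_{\beta'}}-1\le\beta'e^{\beta'r}b+e^{M-(\beta-\beta')r},$$
so the theorems apply with $\beta'$. For the truncated estimator, Corollary 4.4 replaces the power $b^{1/(1+36\beta\delta^2)}$ by $b$ and requires no smallness of $b$.

## 6 Concluding remarks

Above the critical exponent, the exponential loss is needed only for stability, and the training loss determines the worst-case bias to first order. At the critical exponent, stability persists, with a logarithmically larger KL bias and slower convergence. Below it, robustness fails for the tensor powers of every target. Theorem 4.1 is asymptotic, and our proof requires very small $b$. We also leave open whether a different algorithm can avoid the logarithmic factor at the critical exponent.

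## A Auxiliary lemmas

The change of variables $x\mapsto\sqrt\kappa\,x$, $t\mapsto\kappa t$ replaces $(\kappa,\beta,b)$ by $(1,\kappa\beta,b/\kappa)$. We therefore take $\kappa=1$ in Appendices A–D.

**Lemma A.1.** *Let $\mu$ satisfy $\mathrm{LSI}(1)$, and let $g\in H^1(\mu)$.*

*(i) If $g$ vanishes outside a set $S$ of positive measure and $K\ge0$ is measurable, then*
$$\int g^2K\le4\int|\nabla g|^2+2\log\Big(\int_Se^{K/2}\Big)\int g^2.\tag{A.1}$$
*In particular, taking $K=0$,*
$$\log\frac1{\mu(S)}\int g^2\le2\int|\nabla g|^2.\tag{A.2}$$

*(ii) We have $\|g\xi\|\le\sqrt b\,\big|\int g\big|+2\vartheta\|\nabla g\|$.*

*Proof.* For (i), normalize $\int g^2=1$. Jensen's inequality gives $\int g^2\log(e^{K/2}/g^2)\le\log\int_Se^{K/2}$, and the log-Sobolev inequality gives $\int g^2\log g^2\le2\int|\nabla g|^2$. Add the two.

For (ii), apply (A.1) to $g_0=g-\int g$ with $K=2\beta|\xi|^2$ and $S=\mathbb R^d$. By the Poincaré inequality, $\beta\|g_0\xi\|^2\le(2+\epsilon_\beta)\|\nabla g\|^2$. The triangle inequality concludes. ∎

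We use the following standard consequences of (A1) [BKRS]. For $t>0$, the density of $\nu_t$ is continuous and positive. It belongs to the local parabolic Sobolev spaces $W^{2,1}_p$, $p<\infty$, and solves the Fokker–Planck equation. If $\nu_0$ has a density, then $\nu_t\to\nu_0$ in total variation as $t\to0$. Write $f_t=d\nu_t/d\mu$ and $u_t=\log f_t$.

**Lemma A.2.** *Assume (A1)–(A2) and $\nu_0\ll\mu$. Let $w$ be continuous on $(0,\infty)$ with $0\le w(r)\le C\min(r,1)$. Define $\phi$ by $r^2\phi''(r)=w(r)$ and $\phi(1)=\phi'(1)=0$, and put $\Phi(t)=\int\phi(f_t)$. Then, for $0\le t_0<t_1$,*
$$\Phi(t_1)+\int_{t_0}^{t_1}\!\!\int w(f_t)\,\nabla u_t\cdot(\nabla u_t-\xi)\,d\mu\,dt=\Phi(t_0).$$
*Moreover, $\int w(f_t)|\nabla u_t|^2$ is integrable over $[t_0,t_1]$.*

*Proof.* The equation reads $\mu\,\partial_tf=\nabla\cdot(\mu(\nabla f-f\xi))$. Let $\zeta_R=\zeta(\cdot/R)$, where $0\le\zeta\le1$ is smooth, radially nonincreasing, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$. Testing with $\zeta_R\phi'(f)$ gives
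$$\frac d{dt}\int\zeta_R\phi(f)=-\int\zeta_Rw(f)\nabla u\cdot(\nabla u-\xi)+\int\phi(f)(\Delta\zeta_R+\nabla\log\mu\cdot\nabla\zeta_R)+\int f\phi'(f)\,\xi\cdot\nabla\zeta_R .$$
We have $\phi(r)+r|\phi'(r)|\le C'(1+r)$. By linear growth, the last two terms are $O\big((\mu+\nu_t)(|x|\ge R)\big)$, so their time integrals vanish as $R\to\infty$. Also,
$$2\nabla u\cdot(\nabla u-\xi)\ge|\nabla u|^2-|\xi|^2,\tag{A.3}$$
and $|\xi|^2$ is $\mu$-integrable because $\mu$ has Gaussian tails. Monotone convergence gives the integrability claim, and dominated convergence then gives the identity. The case $t_0=0$ follows from $f_t\to f_0$ in $L^1(\mu)$. ∎

## B Proof of Proposition 4.5

Throughout, $b$ is small in terms of $a$ and $M$. By (4.1), $\int w(U)|\nabla U|^2\le\int w(U)Q$ for every Borel function $w\ge0$.

**Step 1: a weaker exponential moment.** Apply (A.2) to $\min(U_+,a)$. This gives $\mu(U>a)\le3b/a^2\le e^{-\ell/2}$.

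For $L>3a$, let $g=(e^{\min(U,L)/4}-e^{a/4})_+$. By (A.2), $\int|\nabla g|^2\ge\frac\ell4\int g^2$. By (4.1) and (A.1),
$$16\int|\nabla g|^2\le\int(g+e^{a/4})^2Q\le2\int g^2Q+4b\le8\int|\nabla g|^2+4M\int g^2+4b .$$
Hence $(2\ell-4M)\int g^2\le4b$. Let $L\to\infty$ and set $S=\{U>2a\}$. We obtain
$$\int_Se^{U/2}\le C_a\,b/\ell.$$
On $S$, define $K=\max(Q,\ell+U)$. Since $\ell+U\le\ell e^{U/2}$ and $e^{\ell/2}=b^{-1/2}$, it follows that
$$\int_SK\le C_ab,\qquad\int_Se^{K/2}\le e^M+1.\tag{B.1}$$

**Step 2: localization.** For integers $j$ and $u\ge0$, define
$$W_j=\{u\ge0:|\sqrt{\ell+u}-j|<1\},\qquad\eta_j(u)=\cos\Big(\frac\pi2\big(\sqrt{\ell+u}-j\big)\Big)\mathbf 1_{W_j}(u).$$
Then $\sum_j\eta_j^2=1$. Away from the endpoints of the windows, $\sum_j\eta_j\eta_j'=0$ and $\sum_j(\eta_j')^2\le1/(\ell+u)$.

Let $m_j=\int_{S\cap\{U\in W_j\}}e^{K/2}$. By (B.1), $\sum_jm_j\le2(e^M+1)$. Let $\mathcal H$ be the union of the windows with $m_j>\ell^{-1/4}$. There are at most $2(e^M+1)\ell^{1/4}$ of them, and each satisfies $\int_{W_j}du/(\ell+u)\le4/\sqrt\ell$. Therefore
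$$\int_{\mathcal H}\frac{du}{\ell+u}\le8(e^M+1)\ell^{-1/4}.\tag{B.2}$$
Put $\Lambda=M+1$ on $\mathcal H$ and $\Lambda=-\lambda/4$ elsewhere. Then $\log m_j\le\Lambda(u)$ whenever $u\in W_j$.

Let $\sigma=\lambda/128$ and $L>3a$. Define a continuous function $\chi$ that vanishes on $(-\infty,2a]$, increases linearly to $\chi(3a)=1$, and then satisfies
$$\frac{\chi'(u)}{\chi(u)}=\begin{cases}\sigma/(\ell+u)&\text{if }3a<u<L,\ u\notin\mathcal H,\\-\sigma/(\ell+u)&\text{if }3a<u<L,\ u\in\mathcal H,\\-1/2&\text{if }u\ge L.\end{cases}$$
At break points we define $\chi'$ by these formulas, with $\chi'(3a)=1/a$. This does not affect the chain rule, since $\nabla U=0$ almost everywhere on each level set of $U$.

Apply (A.1) to $g_j=e^{U/2}\chi(U)\eta_j(U)$, which vanishes outside $S\cap\{U\in W_j\}$, and sum over all $j$ with $m_j>0$. With $\chi,\chi',\Lambda$ evaluated at $U$, we have
$$4\sum_j|\nabla g_j|^2\le e^U\Big[(\chi+2\chi')^2+\frac{4\chi^2}{\ell+U}\Big]|\nabla U|^2 .$$
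By (4.1), we may replace $|\nabla U|^2$ by $K$ after integration. The function $e^u(\chi^2+\chi'^2)$ is bounded, so all integrals are finite. Subtracting $\int_Se^U\chi^2K$ and dividing by $4$ yields
$$0\le\int_Se^U\,\Gamma,\qquad\Gamma:=\Big(\chi\chi'+\chi'^2+\frac{\chi^2}{\ell+U}\Big)K+\frac\Lambda2\chi^2.\tag{B.3}$$

**Step 3: estimating $\Gamma$.** We may assume $\sigma\ge M+5$ and $\sigma^2\le\ell$. Recall that $K\ge\ell+U$. There are four regions.

1. If $2a<U\le3a$, then $e^U\Gamma\le C_aK$. By (B.1), this region contributes at most $C_ab$.

2. If $U\ge L$, then $\Gamma\le\chi^2\big[(-\frac14+\frac1\ell)K+\frac{M+1}2\big]\le0$.

3. If $3a<U<L$ and $U\in\mathcal H$, then
$$\Gamma\le\chi^2\Big[\frac{(2-\sigma)K}{\ell+U}+\frac{M+1}2\Big]\le-\frac\sigma2\chi^2 .$$

4. If $3a<U<L$ and $U\notin\mathcal H$, then $\Gamma\le\chi^2\big[\frac{2\sigma K}{\ell+U}-16\sigma\big]$. The inequality $z\le e^z$ at $z=K/2-2(\ell+U)$ gives
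$$K\le4(\ell+U)+2b^2e^{K/2-2U}.$$
Moreover, $\chi^2\le(1+U/\ell)^{2\sigma}\le e^U$ and $4\sigma\le\ell$. Hence
$$e^U\Gamma\le-8\sigma e^U\chi^2+b^2e^{K/2}.$$
By (B.1), the last term contributes at most $b$.

Inserting these bounds in (B.3) gives
$$\frac\sigma2\int_{\{3a<U<L\}}e^U\chi^2\le C_ab .$$
Finally, for $3a<u<L$, (B.2) gives
$$\log\chi(u)\ge\sigma\log\frac{\ell+u}{\ell+3a}-16\sigma(e^M+1)\ell^{-1/4}.$$
For small $b$, this implies $\chi(u)^2\ge\frac12(1+u/\ell)^{2\sigma}$. Letting $L\to\infty$ completes the proof. ∎

## C Proof of Theorem 4.1

**Upper bounds.** Let $q\ge1$ and $2\beta\ge q^2$. Suppose first that an invariant law $\hat\mu=e^u\mu$ exists. All estimates below are uniform over the pairs in the definition of $\mathsf B_q(b)$.

Apply Lemma A.2 with $\nu_0=\hat\mu$. By (A.3), $\int w(e^u)|\nabla u|^2\le\int w(e^u)|\xi|^2$ for every nonnegative $w\in C_c(0,\infty)$. This is an inequality between Radon measures, so
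$$\int_{\{u\in A\}}|\nabla u|^2\le\int_{\{u\in A\}}|\xi|^2\qquad\text{for all Borel }A.$$
In particular, $\int|\nabla u|^2\le b$. The Poincaré inequality, applied to truncations, shows that $u\in H^1(\mu)$ and that $v=u-\int u$ satisfies $\int v^2\le b$. Cantelli's inequality gives $\mu(v>\sqrt b)\le1/2$.

Proposition 4.5 therefore applies to $U=q(v-\sqrt b)$ and $Q=q^2|\xi|^2$, with $q^2b$ in place of $b$. For every fixed $a\in(0,1]$, it gives
$$\int_{\{v>4a\}}e^{qv}=o(b).\tag{C.1}$$
For $q=a=1$, Bernoulli's inequality $(1+U/\ell)^{\lambda/64}\ge\lambda U/(64\ell)$ also gives
$$\int_{\{v>4\}}ve^v\le C\,b\ell/\lambda^2.\tag{C.2}$$

Write $u=v-\log Z$, where $Z=\int e^v\ge1$. Taylor's formula and (C.1) give $Z-1=\int(e^v-1-v)=O(b)$. Thus $u\le v$ and $\int u^2\le b+O(b^2)$. Define
$$\psi_q(z)=\frac{e^{qz}-1-q(e^z-1)}{q-1}\quad(q>1),\qquad\psi_1(z)=ze^z-e^z+1 .$$
Then $D_q(\hat\mu\|\mu)\le\int\psi_q(u)$. For $z\le4a$ we have $|\psi_q'(z)|\le qe^{4qa}|z|$, and hence $\psi_q(z)\le\frac q2e^{4qa}z^2$. For $z\ge0$ we have $\psi_1(z)\le ze^z$, and $\psi_q(z)\le e^{qz}/(q-1)$ when $q>1$.

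If $q>1$, these bounds and (C.1) give
$$D_q(\hat\mu\|\mu)\le\tfrac q2e^{4qa}b+o(b).$$
Since $a$ is arbitrary, $D_q(\hat\mu\|\mu)\le(1+o(1))qb/2$. If $2\beta>1$, use $D_1\le D_q$ and let $q\downarrow1$ to obtain $D_1(\hat\mu\|\mu)\le(1+o(1))b/2$. If $2\beta=1$, (C.2) gives $D_1(\hat\mu\|\mu)\le Cb\ell/\lambda^2$.

**Existence.** Let $2\beta\ge1$ and let $b$ be small. Replace $\xi$ by $\zeta_R\xi$, which increases neither loss. The resulting dynamics agrees outside a ball with the exact Langevin dynamics, which is positive recurrent. It therefore reaches a larger ball in finite expected time and has an invariant law $\hat\mu_R$ [Kha, Ch. 4].

The bounds above give $D_{\rm KL}(\hat\mu_R\|\mu)\le1$, so these laws are tight. Any limit point $\hat\mu$ as $R\to\infty$ satisfies $\int(\Delta\varphi+s\cdot\nabla\varphi)\,d\hat\mu=0$ for all $\varphi\in C_c^\infty$. Since the martingale problem for (3.1) is well posed, $\hat\mu$ is invariant by Echeverría's theorem [EK, Ch. 4].

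**Lower bounds.** Take $d=1$ and $\mu=\gamma$. For $\xi\equiv\sqrt b$, we have $\epsilon_\beta=\beta b$, $\hat\mu=N(\sqrt b,1)$ and $D_q(\hat\mu\|\gamma)=qb/2$. This matches the upper bounds that are linear in $b$.

Next, let $2\beta<q^2$ and $\xi(x)=\frac xq\min(1,(x-R)_+)$. Both losses vanish as $R\to\infty$, by dominated convergence. If $q>1$, the invariant law is $f\gamma$ with $f\propto\exp\int_{-\infty}^x\xi$. The function $f^q\gamma$ is a positive constant on $[R+1,\infty)$, so $D_q=\infty$. If $q=1$, then $s=0$ on that half-line. An invariant density would be positive and affine there, so none exists.

It remains to treat $q=1$ and $\beta=1/2$. Choose $R$ large with $2R\gamma(R)=b$, and put $D=R/(2\log R)$. Then $R^2\sim2\ell$ and $D^2\sim2\ell/\lambda^2$. Set
$$\xi(x)=x-1/D\qquad\text{on }[R,R+D].$$
Interpolate linearly to zero over intervals of length $R^{-2}$ on both sides, and set $\xi=0$ elsewhere. On its support, $0\le\xi(x)\le x$ and $\xi(x)^2/2-x^2/2\le1-2\log R$. Consequently,
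$$\int\xi^2\,d\gamma\le2R\gamma(R)=b,\qquad e^{\epsilon_{1/2}}-1\le C(D+1)R^{-2}\to0 .$$

The invariant density is proportional to $\gamma(x)\exp\int_{-\infty}^x\xi$. This function equals $(1+o(1))\gamma(x)$ for $x\le R$. On $[R,R+D]$ it equals $(1+o(1))\gamma(R)e^{-(x-R)/D}$, and its integral beyond $R+D$ is $O(\gamma(R))$. The normalizing constant therefore tends to $1$.

Thus $[R+D/2,R+D]$ has $\hat\mu$-mass at least $cD\gamma(R)$, and $f=d\hat\mu/d\gamma$ satisfies $\log f\ge RD/3$ there. Since $f\log f-f+1\ge0$ everywhere,
$$D_{\rm KL}(\hat\mu\|\gamma)\ge c'RD^2\gamma(R)\ge c''\,b\ell/\lambda^2 .\qquad∎$$

**Remark C.1.** Let $\beta<1/2$. Using two distant Gaussians as in [GTYZ], set $s(x)=\varphi(x)+\varphi(x-r^2)$ with $\varphi(x)=-x\zeta_r(x)$. For $m\in\{0,r^2\}$ and $r\ge6$, the error relative to $N(m,1)$ is at most $(1+3/r)|x-m|\mathbf 1_{\{|x-m|>r\}}$ in absolute value. Both losses vanish for both targets as $r\to\infty$. Any output law is at total variation distance at least $1/2-o(1)$ from one of them.

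**Remark C.2.** In the critical example, let $\nu_0$ be uniform on a unit interval centered at $R+D/2$. Then $H_0\asymp R^2$. The drift on $[R,R+D]$ is $-1/D$, so the process stays there until time $cD^2\asymp H_0/\log^2H_0$ with probability at least $1/2$. Meanwhile, $\gamma([R,R+D])\to0$.

## D Proof of Theorem 4.2 and Corollary 4.4

*Proof of Theorem 4.2(i).* Use Lemma A.2 with $w(r)=\min(r,L)$, where $L>1$. Put $g=\sqrt{\min(f_t,L)}$ and $J=\int g^2|\nabla u_t|^2$. Then $\int g\le1$ and $4\|\nabla g\|^2\le J$. Lemma A.1(ii) gives $\|g\xi\|\le\sqrt b+\vartheta\sqrt J$. Therefore
$$\int g^2\,\nabla u_t\cdot(\nabla u_t-\xi)\ge(1-\vartheta)J-\sqrt{bJ}\ge\frac{1-\vartheta}2J-\frac b{2(1-\vartheta)} .$$
As $L\to\infty$, $\Phi(t)$ increases to $H(t)=D_{\rm KL}(\nu_t\|\mu)$, and $J$ increases to $\mathcal I_\mu(\nu_t)\ge2H(t)$. Hence, for all $0\le t_0<t_1$,
$$H(t_1)+(1-\vartheta)\int_{t_0}^{t_1}H(t)\,dt\le H(t_0)+\frac{b\,(t_1-t_0)}{2(1-\vartheta)} .$$
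Grönwall's lemma concludes. ∎

*Proof of Theorem 4.2(ii).* Since $\epsilon_\beta$ increases with $\beta$, we may take $\beta=1/2$. Define
$$G(r)=\frac{(r-4)_+}{2\sqrt r},\qquad w(r)=\min(r,4)+G(r)^2 .$$
Then $w(r)\le r$. For $r>4$, direct computation gives
$$4r^2G'(r)^2=\frac{(r+4)^2}{4r}=w(r).\tag{D.1}$$
For $L>4$, let $G_L=G(\min(f_t,L))$ and $w_L=w(\min(f_t,L))$. The function $G_L$ vanishes outside $S=\{f_t>4\}$, and
$$\int_Se^{|\xi|^2/2}\le\mu(S)+e^{\epsilon_{1/2}}-1\le\tfrac14+e^{1/5}-1<\tfrac12 .$$
By (A.1) and (D.1),
$$\int w_L|\xi|^2\le4b+\int G_L^2|\xi|^2\le4b+\int_Sw_L|\nabla u_t|^2-\int G_L^2 .$$
Insert this and (A.3) in Lemma A.2, with weight $w(\min(\cdot,L))$. We have $\Phi\ge0$, and $\Phi(0)\le H_0$ because $w(r)\le r$. Letting $L\to\infty$ gives
$$\int_0^T\mathcal D_t\,dt\le2H_0+4bT,\qquad\mathcal D_t:=4\big\|\nabla\sqrt{\min(f_t,4)}\big\|^2+\|G(f_t)\|^2 .$$

Let $\mathsf h(\nu,\nu')=\big(\int(\sqrt\nu-\sqrt{\nu'})^2dx\big)^{1/2}$ be the Hellinger distance. We have $\sqrt r=\sqrt{\min(r,4)}+(\sqrt r-2)_+$ and $(\sqrt r-2)_+\le2G(r)$. The Poincaré inequality thus gives $\operatorname{Var}_\mu\sqrt{f_t}\le8\mathcal D_t$. Also,
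$$\mathsf h^2(\nu_t,\mu)=2\Big(1-\int\sqrt{f_t}\Big)\le2\operatorname{Var}_\mu\sqrt{f_t}.$$
Consequently,
$$\frac1T\int_0^T\mathsf h^2(\nu_t,\mu)\,dt\le\frac{32H_0}T+64b.\tag{D.2}$$

It remains to remove the time average. Let $P_t$ be the semigroup of (3.1), and put $\rho_R=\frac1R\int_0^R\mu P_t\,dt$. By (D.2) with $\nu_0=\mu$ and the convexity of $\mathsf h^2$, we have $\mathsf h(\rho_R,\mu)\le8\sqrt b$. Moreover, $\mathsf h^2(\rho_RP_r,\rho_R)\le2r/R$ for all $r\ge0$.

By (D.2), some $t\le T$ satisfies $\mathsf h(\nu_t,\mu)\le6\sqrt{H_0/T}+8\sqrt b$. The triangle and data-processing inequalities give
$$\mathsf h(\nu_T,\mu)\le\mathsf h(\nu_t,\rho_R)+\mathsf h(\rho_RP_{T-t},\rho_R)+\mathsf h(\rho_R,\mu)\le6\sqrt{H_0/T}+24\sqrt b+\sqrt{2T/R}.$$
Let $R\to\infty$ and use $\mathrm{TV}\le\mathsf h$. ∎

*Proof of Corollary 4.4.* For this choice of $T_1$, [PMM, Lemmas 4.8, B.3, C.1 and C.2] give
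$$C_{\rm LS}(p_{T_1})\ge1-\delta,\qquad D_{\rm KL}(\gamma\|p_{T_1})\le\delta,\qquad\int e^{|x|^2/(9d)}dp_{T_1}\le2,$$
and show that each coordinate of the true score lies in its truncation interval. Hence (A1) holds, and the error $\xi$ of $\tilde s_\theta$ satisfies $\int|\xi|^2dp_{T_1}\le b(T_1)$ and $|\xi(x)|^2\le\delta^2(1+|x|)^2/d$.

For $\beta=1/(18\delta^2)$, it follows that $\epsilon_\beta\le\frac19+\log2<1$. With $\kappa=1-\delta$, we get $\vartheta^2\le27\delta^2/(2(1-\delta))\le1/4$. Theorem 4.2(i) gives
$$D_{\rm KL}(\nu_{T_2}\|p_{T_1})\le\delta e^{-T_2/3}+3b(T_1).$$
The log-Sobolev inequality implies $W_2^2(\nu_{T_2},p_{T_1})\le\frac2{1-\delta}D_{\rm KL}(\nu_{T_2}\|p_{T_1})$. Finally, [PMM, Prop. 4.3] states that
$$W_2(p_\tau,p_\theta)\le I_\tau(T_1)W_2(p_{T_1},\nu_{T_2})+\int_\tau^{T_1}I_\tau(t)\sqrt{b(t)}\,dt .$$
The triangle inequality concludes. ∎

## E Proof of Theorem 4.3

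By assumption, the inequality $D_{\rm KL}(\nu\|\mu)\le\beta\mathcal I_\mu(\nu)$ fails for some $\nu$. It must then fail for some $\nu\propto(g^2+r)\mu$ with $g\in C_c^\infty$ and $r>0$. Otherwise, letting $r\to0$ and using the density of $C_c^\infty$ in $H^1(\mu)$ would prove it in general.

Write this law as $\nu=e^F\mu$, and put $G=|\nabla F|^2$. Both $F$ and $G$ are smooth and constant outside a compact set. Their $\nu$-means $H$ and $I$ satisfy $H>\beta I$. Choose $\eta>0$ with $\beta(I+2\eta)<H-3\eta$.

**The estimator.** For $x\in(\mathbb R^d)^n$, let $\bar F(x)=\frac1n\sum_iF(x_i)$, and define $\bar G$ likewise. With the cutoff of Lemma A.2, set
$$\xi(x)=\zeta_\eta(\bar F(x)-H)\,\zeta_\eta(\bar G(x)-I)\,\big(\nabla F(x_1),\dots,\nabla F(x_n)\big).$$
The last factor has norm $O(\sqrt n)$ and Lipschitz constant $O(1)$. The two cutoff factors have gradients of norm $O(1/\sqrt n)$. Hence $\xi$ is $O(1)$-Lipschitz.

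On the support of $\xi$, we have $|\xi|^2\le n(I+2\eta)$ and $\bar F\ge H-2\eta$. Since $\int e^{n\bar F}d\mu^{\otimes n}=1$, Markov's inequality gives
$$e^{\epsilon_\beta}-1\le e^{n\beta(I+2\eta)}e^{-n(H-2\eta)}\le e^{-\eta n}.$$

**Confinement.** Let $\mathcal T=\{|\bar F-H|\le\eta,\ |\bar G-I|\le\eta\}$. Markov's inequality also gives $\mu^{\otimes n}(\mathcal T)\le e^{-\eta n}$. On $\mathcal T$, the estimator equals the score of $\nu^{\otimes n}$. Until it leaves $\mathcal T$, the dynamics therefore coincides with the stationary Langevin diffusion $Y$ for $\nu^{\otimes n}$.

By Itô's formula, $\bar F(Y_t)$ and $\bar G(Y_t)$ have drifts bounded by a constant $C_0$. Their martingale parts have quadratic variation rates at most $C_0/n$. Divide time into intervals of length $\eta/(3C_0)$. At the start of each interval, Hoeffding's inequality shows that both averages are within $\eta/3$ of their means, except with probability $Ce^{-c_0n}$. During the interval, the drifts contribute at most $\eta/3$. By the exponential martingale inequality, so do the martingale parts, except with probability $Ce^{-c_0n}$.

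A union bound gives $\nu_t(\mathcal T)\ge1-C(1+t)e^{-c_0n}$. The theorem follows for small enough $c$. ∎

## F Proof of Theorem 5.1

Interpolate one step by $X_t=X_0+ts(X_0)+\sqrt2B_t$ for $0\le t\le h$. Let $\nu_t$ be its law, and put $H=D_{\rm KL}(\nu_t\|\mu)$ and $I=\mathcal I_\mu(\nu_t)$. We use the interpolation identity of [VW, WY],
$$\frac{dH}{dt}=-I+\mathbb E\Big[\big(s(X_0)-\nabla\log\mu(X_t)\big)\cdot\nabla\log\frac{d\nu_t}{d\mu}(X_t)\Big],$$
and the bound $\mathbb E|\nabla\log\mu(X_t)|^2\le I+2dL$ from [CELSZ], valid for an $L$-Lipschitz score.

Lemma A.1(ii) is invariant under rescaling. Applied to $g=\sqrt{d\nu_t/d\mu}$, it gives $(\mathbb E|\xi(X_t)|^2)^{1/2}\le\sqrt b+\vartheta\sqrt I$. Set $A=(\mathbb E|s(X_0)-s(X_t)|^2)^{1/2}$. Then
$$A\le Lh\big(A+\sqrt b+2\sqrt I+\sqrt{2dL}\big)+L\sqrt{2dh}.$$
Since $Lh\le(1-\vartheta)/8$, this implies $A\le\frac{1-\vartheta}2\sqrt I+\frac14\sqrt b+4L\sqrt{dh}$. Writing $E=\frac54\sqrt b+4L\sqrt{dh}$, we obtain
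$$\frac{dH}{dt}\le-\frac{1-\vartheta}2I+E\sqrt I\le-\frac{(1-\vartheta)\kappa}2H+\frac{E^2}{1-\vartheta}.$$
Integrate over $N$ steps and use $2E^2\le7b+64L^2dh$. ∎
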